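# How Much Can the Best Equilibrium Cover in the DARPA Network Challenge Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game of Chitnis, Hajiaghayi, Katz and Mukherjee, the $N$ vertices of a graph form groups to search for a balloon. A group covers its members and their neighbors and shares the prize equally. The players have a risk aversion factor $r\in(0,1)$. It was left open whether all groups in a Nash equilibrium can cover a vanishing fraction of the graph when players may defect to an empty group. We construct graphs in which this happens in *every* equilibrium, and the fraction is polynomially small.

Every graph has an equilibrium in which some group covers $\Omega(N^{(1+r)/2})$ vertices. For $r\ge 2/3$ we show that this is optimal up to a factor $O(\log^3N)$. If subsets of a group may defect together, it is optimal up to a constant factor for every $r$. With single defections a restriction on $r$ is necessary: as $r\to0$ through rational values, the exponent is $\frac12+(\frac34+o(1))r$. The exact exponent for single defections and $r<2/3$ remains open.

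## 1 Introduction

An agency that needs a large region searched can offer a prize and let the searchers organize themselves. DARPA did so in 2009, when it asked teams to locate ten balloons. Chitnis, Hajiaghayi, Katz and Mukherjee [5] modeled such events as a group formation game among risk-averse players. They proved that on the line, in Euclidean space of fixed dimension, and on regular graphs, every Nash equilibrium has a group covering a constant fraction of the space.

**General graphs:** Here [5] gives two negative results. The richest group may cover a vanishing fraction of the vertices (Theorem 6.3). If defection to an empty group is forbidden, there can be an equilibrium in which all groups do so (Theorem 6.5). Removing this prohibition is the open problem of [5].

One bad equilibrium need not trouble the agency, which could recommend another. Under the prohibition, for example, a single group containing everybody is always an equilibrium. We therefore drop the prohibition and ask what the *best* equilibrium achieves.

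**Our Results:** Let $\operatorname{cov}(N)$ be the largest number such that every $N$-vertex graph has a Nash equilibrium with a group covering at least that many vertices. Define $\operatorname{cov}^*(N)$ likewise for the generalized defections suggested in [5, Section 2], where any subset of a group may leave. We prove the following.

1. For every $r$, $\ \operatorname{cov}(N)\ge\operatorname{cov}^*(N)=\Theta(N^{(1+r)/2})$.
2. For $r\ge2/3$, $\ \operatorname{cov}(N)=O(N^{(1+r)/2}\log^3N)$.
3. For $r<2/3$, $\ \operatorname{cov}(N)$ is both $O(N^{(3-2r)/(4-3r)}\log^3N)$ and $O(N^{(1+r-r^2)/(2-r)})$.
4. For each $\zeta>0$ and every sufficiently small rational $r$, $\ \operatorname{cov}(N)>N^{1/2+(3/4-\zeta)r}$ for large $N$.

Items 2 and 3 settle the open problem for every $r$. Since $\frac{1+r-r^2}{2-r}=\frac12+\frac{3r}4-\frac{r^2}{4(2-r)}$, items 3 and 4 agree to first order in $r$.

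**Related Work:** We know of no earlier bounds on the coverage of the best equilibrium in this game. We borrow two ideas from [5]: a clique whose members prefer to stay alone, and the fact that a group recruits any poorer player who adds enough coverage.

The game is a hedonic game with the common ranking property of Farrell and Scotchmer [6], whose greedy partition we use. Stability against single defections is a version of individual stability [1]. Suksompong [8] and Caskurlu and Kizilkaya [3] prove that such games have partitions that are both core stable and individually stable. The latter paper also shows that the price of stability of the core, measured by total utility, is $N$ for arbitrary common rankings. Submodular utilities are studied in [4]. These results do not bound coverage in graphs.

The random set system in Section 5 starts from a Poisson construction of the kind used for power-law feature models [2, 9].

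**Organization of the paper:** Section 2 fixes the notation and Section 3 proves the general lower bound. Section 4 matches it for generalized defections, and Section 5 matches it, up to logarithms, for single defections and $r\ge2/3$. Section 6 improves it for small rational $r$.

## 2 The Model

For a nonempty vertex set $S$, let $A_S$ be the number of vertices in $S$ or adjacent to $S$. With prize $M$, a member of the group $S$ has expected utility $(M/|S|)^{1-r}A_S/N$. We drop the common factor and write
$$\alpha=1-r,\qquad u(S)=\frac{A_S}{|S|^{\alpha}},\qquad d(v)=u(\{v\})=\deg(v)+1 .$$
Note that $u(S)\ge|S|^r$. We write $S+v$ for $S\cup\{v\}$.

A partition into groups is a *Nash equilibrium* if the following hold for all distinct groups $S,T$, with (N3) required of every group.

- **(N1)** $u(S\cup T)\le\max\{u(S),u(T)\}$.
- **(N2)** $u(T+v)\le\max\{u(S),u(T)\}$ for all $v\in S$.
- **(N3)** $d(v)\le u(S)$ for all $v\in S$.

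These exclude profitable merges, defections, and defections to an empty group.

The partition is a *generalized equilibrium* if $u(T\cup X)\le\max\{u(S),u(T)\}$ whenever $X$ is a nonempty subset of a group $S$ and $T$ is another group or is empty. Here $u(\emptyset)=0$. This implies (N1)–(N3), so $\operatorname{cov}^*(N)\le\operatorname{cov}(N)$.

Throughout, $r$ is fixed, $N$ is large, and implied constants may depend on $r$.

## 3 A Lower Bound for Every Graph

The *greedy partition* [6] starts with a pool containing all vertices. It repeatedly removes a subset of maximum utility from the pool and makes it a group.

This is a generalized equilibrium. Indeed, consider the earliest group involved in a move. The set created by the move lies in the pool from which that group was chosen, so it is no richer than that group.

We first bound the number of vertices of large degree.

**Lemma 3.1.** *Suppose every vertex set has utility at most $L$. Let $V$ be a set of vertices with $d(v)\ge w>0$, all of whose subsets have utility at most $\lambda$. Then $|V|=O(L(\lambda/w)^{\alpha/r})$.*

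*Proof.* Assume $V\neq\emptyset$. Build $X\subseteq V$ by adding vertices one at a time, as long as some vertex of $V$ covers at least $w/2$ new vertices. Let $U$ be the set covered by $X$. Then $|U|\ge w$ and $|X|\le2|U|/w$. Hence $\lambda\ge u(X)\ge|U|^r(w/2)^\alpha$, which gives $|U|/w\le(2\lambda/w)^{1/r}$.

Every $v\in V$ has at least $w/2$ vertices of its closed neighborhood in $U$. So $k=\lceil2|U|/w\rceil$ independent uniform samples from $U$ cover $v$ with probability at least $1-1/e$. Some set of at most $k$ vertices therefore covers half of $V$. Its utility is at most $L$, so $|V|\le2Lk^\alpha$. ∎

**Lemma 3.2.** *If every greedy group covers at most $L$ vertices, then the greedy groups of utility at least $\Lambda$ have $O(L^2/\Lambda)$ members in total.*

*Proof.* The first greedy group is a richest set, so every set has utility at most $L$. Let $v$ belong to a greedy group $S$. Deleting $v$ does not increase the utility, so the other members cover at most $A_S(1-1/|S|)^\alpha\le A_S(1-\alpha/|S|)$ vertices. Thus
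$$d(v)\ge\frac{\alpha A_S}{|S|},\qquad\text{and hence}\qquad u(S)=A_S^r\Big(\frac{A_S}{|S|}\Big)^\alpha\le L^r\Big(\frac{d(v)}\alpha\Big)^\alpha. \tag{1}$$

Let $V_w=\{v:w\le d(v)<2w\}$. The first greedy group meeting $V_w$ was chosen from a pool containing $V_w$. By (1), all subsets of $V_w$ have utility at most $L^r(2w/\alpha)^\alpha$. Lemma 3.1 now gives $|V_w|=O(L^{1+\alpha}w^{-\alpha})$.

By (1) again, the members in question have $d(v)\ge w_0$, where $w_0^\alpha=\alpha^\alpha\Lambda L^{-r}$. Summing over $w=w_0,2w_0,4w_0,\dots$ gives $O(L^{1+\alpha+r}/\Lambda)=O(L^2/\Lambda)$. ∎

**Theorem 3.3.** *In every graph, some greedy group covers $\Omega(N^{(1+r)/2})$ vertices.*

*Proof.* While the pool has at least $N/2$ vertices, its own utility is at least $(N/2)^r$. So at least $N/2$ vertices lie in greedy groups of utility at least $(N/2)^r$. If $L$ is the largest coverage of a greedy group, Lemma 3.2 gives $N=O(L^2/N^r)$. ∎

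## 4 The Generalized Defection Case

All our graphs consist of a clique of $K$ vertices, called the *hub*, and an independent set of *outer* vertices. Put $\eta=(1-2^{-\alpha})/3$. The next lemma reduces our task to bounding the sizes of groups of outer vertices.

**Lemma 4.1.** *Suppose $N^r\le\eta K$, and every set of $x\ge1$ hub vertices has at most $\eta Kx^\alpha$ outer neighbors. In a partition satisfying (N3), each hub vertex is alone and covers at most $2K$ vertices. Every other group $S$ covers at most $K+|S|$ vertices.*

*Proof.* A group of size $n$ covers at most $K$ hub vertices, at most $\eta Kn^\alpha$ outer neighbors of its hub members, and at most $n\le N^rn^\alpha$ outer members. If $n\ge2$, its utility is at most $K(2^{-\alpha}+2\eta)<K$. A hub vertex has $d(v)\ge K$ and would leave such a group. The coverage bounds follow. ∎

Given integers $s$ and $D$, the *block graph* is defined as follows. Put
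$$K_0=\big\lceil\max\{sD,\ Ns^{-\alpha}/\eta,\ N^r/\eta\}\big\rceil,\qquad m=\lfloor(N-K_0)/s\rfloor,\qquad K=N-ms .$$
We will always have $K_0=o(N)$, so $m\geq 1$ and $K_0\le K\le2K_0$. There are $s$ *types* of outer vertices, with $m$ vertices of each type. The hub contains $s$ disjoint blocks of size $D$, and each vertex of type $j$ is joined to all of block $j$.

Any $x$ hub vertices have at most $m\min\{x,s\}\le ms^rx^\alpha\le Ns^{-\alpha}x^\alpha$ outer neighbors. So Lemma 4.1 applies.

**Theorem 4.2.** *For every $r\in(0,1)$, $\operatorname{cov}^*(N)=\Theta(N^{(1+r)/2})$ and $\operatorname{cov}(N)=O(N^{(1+r-r^2)/(2-r)})$.*

*Proof.* The lower bound is Theorem 3.3. For the upper bounds we exclude outer groups $S$ with $|S|>K$, so that all groups cover at most $2K$ vertices. Such a group would have $u(S)\le2|S|^r$.

First take $s=\lceil N^{1/2}\rceil$ and $D=\lceil3N^{r/2}\rceil$, so that $K=O(N^{(1+r)/2})$. If $S$ contains $n$ types, then $u(S)\le2(nm)^r<Dn^r$. A subset with one vertex of each of these types has utility at least $Dn^r$. It would defect to an empty group.

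Next take $s=\lceil N^{\alpha/(1+\alpha)}\rceil$ and $D=\lceil3N^r\rceil$. Then $K=O(N^{1-\alpha^2/(1+\alpha)})$, which is the second bound. Now $u(S)\le2N^r<D$ contradicts (N3). ∎

## 5 The High Risk Aversion Case

The first block graph relies on the useful members of a group leaving the redundant ones behind. Single defections do not allow this.

We will instead arrange that $n$ distinct types cover at most about $\tau n^{\alpha+\epsilon}$ vertices, with $\epsilon$ tiny, and that a vertex of type 1 earns about $\tau$ alone. A group containing type 1 then has almost no room for redundant members. Yet it gains slightly from most new types, so it keeps recruiting. These small groups end up containing nearly all outer vertices.

Put $\kappa=\max\{r,2\alpha\}$ and
$$s=\lceil N^{1/(1+\kappa+\alpha)}\rceil,\quad\epsilon=s^{-\alpha},\quad\delta=\epsilon/10,\quad a=\alpha+\epsilon,\quad\tau=s^{\kappa+r}\ln^2s,\quad B=\lceil\ln^2s\rceil .$$
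Let $f(n)=\tau n^a$ and $g(n)=f(n+1)-f(n)$. For large $N$ we have $a<1$, and
$$g(n)\ge\alpha\tau s^{-r}\ge\alpha\epsilon^{-2}\ln^2s\quad(0\le n<s),\qquad f(n)\ge\alpha n\epsilon^{-2}\ln^2s\quad(n\le s). \tag{2}$$
Since $\kappa\ge r$, we also have $N^r\le s^{\kappa+r}=o(\tau)$.

The proof of the next lemma, marked $\star$, is in the Appendix.

**Lemma 5.1.** $[\star]$ *There is a set of sites, each joined to between $1$ and $B$ of the types in $[s]$, with the following properties. Here $F(J)$ is the number of sites joined to some type in $J$.*

*(a) $F(\{1\})\ge(1-\delta)\tau$, and $F(J)\le(1+\delta)f(|J|)$ for all $J\subseteq[s]$.*

*(b) If $1\le n=|J|<s$, then fewer than $\frac12\min\{n,s-n\}$ types $j\notin J$ with $j\le2n$ satisfy $F(J+j)-F(J)<(1-\delta)g(n)$.*

We now define the graph. Put $W=s^{1+\kappa}\ln^2s$ and $K_0=\lceil s^{1+\kappa}\ln^3s\rceil$. There are
$$m_j=m+\lceil W/j\rceil$$
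outer vertices of type $j$, where $m$ is the largest integer with $K_0+\sum_jm_j\le N$. Since $\sum_j\lceil W/j\rceil=O(K_0)=o(N)$, we have $1\le m\le N/s$.

The remaining $K\in[K_0,K_0+s]$ vertices form the hub. By (a) there are $O(W)=o(K)$ sites, and we identify them with distinct hub vertices. An outer vertex is adjacent to exactly the sites joined to its type.

Any $x$ hub vertices are joined to at most $q=\min\{Bx,s\}\le s^r(Bx)^\alpha$ types. So their number of outer neighbors is at most
$$(m+1)q+W(1+\ln q)\le2s^{1+\kappa}(Bx)^\alpha+W\ln(eBx)=o(K)\,x^\alpha .$$
Also $N^r=o(K)$. Hence Lemma 4.1 applies.

An outer group $S$ with set of types $J$ has $A_S=F(J)+|S|$. Call it *rich* if $u(S)\ge(1-\delta)\tau$.

**Lemma 5.2.** *Let $S$ be a rich group with set of types $J$, and let $n=|J|$.*

*(i) $|S|\le(1+O(\epsilon\ln s))\,n$.*

*(ii) If $v$ has type $j\notin J$ and $F(J+j)-F(J)\ge(1-\delta)g(n)$, then $u(S+v)>u(S)$.*

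*Proof.* By (a),
$$(1-\delta)\tau\le u(S)\le(1+\delta)s^\epsilon\tau\,(n/|S|)^\alpha+|S|^r .$$
As $|S|^r\le N^r=o(\tau)$, this first gives $|S|\le2n$. Therefore $|S|^r\le2s^r\le\delta\tau$. Substituting back gives $(|S|/n)^\alpha\le(1+\delta)s^\epsilon/(1-2\delta)$, which proves (i).

By (2), $A_S\le(1+\delta)f(n)+2n\le(1+2\delta)f(n)$. The function $t\mapsto(1+1/n)^t-1$ is convex and vanishes at $0$, and $a/\alpha\ge1+10\delta$. Hence
$$\frac{A_{S+v}-A_S}{A_S}\ge\frac{1-\delta}{1+2\delta}\Big(\big(1+\tfrac1n\big)^a-1\Big)\ge\frac{(1-\delta)(1+10\delta)}{1+2\delta}\Big(\big(1+\tfrac1n\big)^\alpha-1\Big)>\big(1+\tfrac1{|S|}\big)^\alpha-1 .$$
This is (ii). ∎

**Theorem 5.3.** *In every Nash equilibrium of this graph, every group covers $O(s^{1+\kappa}\ln^3s)$ vertices. Consequently*
$$\operatorname{cov}(N)=\begin{cases}O\big(N^{(1+r)/2}\log^3N\big)&\text{if }r\ge2/3,\\ O\big(N^{(3-2r)/(4-3r)}\log^3N\big)&\text{if }r<2/3.\end{cases}$$

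*Proof.* List the outer groups as $S_1,S_2,\dots$ in nonincreasing order of utility. In each rich group, select one vertex of each type present and call the other members *duplicates*. Let $x_j$ be the total number of duplicates of type $j$. By Lemma 5.2(i),
$$\sum_jx_j=O(\epsilon N\ln s)\le W/4. \tag{3}$$
By (a) and (N3), every vertex of type 1 is in a rich group. So there are at least $m_1-x_1\ge m$ rich groups, and $S_1,\dots,S_m$ are rich.

Fix $t\le m$. Call a type *exhausted* if all its vertices lie in $S_1,\dots,S_{t-1}$. An exhausted type $j$ has
$$x_j\ge m_j-(t-1)\ge(m-t+1)+W/j. \tag{4}$$

Let $J$ be the set of types in $S_t$. Suppose $n=|J|<s$, and put $z=\min\{n,s-n\}$. At least $z$ types $j\le2n$ lie outside $J$. By (b), more than $z/2$ of them satisfy the hypothesis of Lemma 5.2(ii). All of these are exhausted, since otherwise a vertex from a later group would defect to $S_t$.

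By (3) and (4), at most $n/2$ types $j\le2n$ are exhausted. Hence $z<n$, that is, $z=s-n$. By (3) and (4) again, at most $W/(4(m-t+1))$ types are exhausted in all. Thus
$$|S_t|\ge s-\frac{W}{2(m-t+1)},$$
and this also holds when $n=s$.

Summing over $t$, the groups $S_1,\dots,S_m$ contain at least $ms-O(W\ln s)$ vertices. There are $ms+O(W\ln s)$ outer vertices, so all other outer groups together have $O(K)$ members. Each of $S_1,\dots,S_m$ has at most $2s$ members. By Lemma 4.1, every group covers $O(K)$ vertices.

Finally, $(1+\kappa)/(1+\kappa+\alpha)$ is the stated exponent in both ranges. ∎

The proof does not use (N1), so the theorem holds even if groups cannot merge.

## 6 The Low Risk Aversion Case

The last construction tunes utilities finely. For small $r$ the relevant degrees are small integers, which limits such tuning. We use this to place the vertices of large degree in a few groups, leaving a very large stable group.

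Call $r$ *typical* if there is $c>0$ such that $|2^{1-r}-p/q|\ge cq^{-5/2}$ for all integers $p$ and $q\ge1$. Roth's theorem [7] says that every real algebraic irrational satisfies such a bound, with any exponent above $2$. So every rational $r\in(0,1)$ is typical. By the Borel–Cantelli lemma, so is almost every $r$.

In this section fix $\zeta\in(0,1/4)$ and a typical $r\le\zeta^2/10^4$. Constants may also depend on $\zeta$. Put
$$L=N^{1/2+(3/4-\zeta)r},\qquad\gamma=N^{-6r},\qquad\epsilon=\gamma^{13}\ge N^{-\zeta/500},\qquad N_0=N^{1-\zeta/2}.$$

**Lemma 6.1.** *Suppose no greedy group covers more than $L$ vertices. Then the greedy process has a pool $R$ with $|R|\ge N/2$ for which the following hold, where $\lambda$ is the largest utility of a subset of $R$.*

*(i) $(N/2)^r\le\lambda\le N^{2r}$.*

*(ii) At most $N^{1-\zeta}$ vertices of $R$ have $d(v)>(\gamma^2N)^r$.*

*(iii) $R$ contains disjoint sets of total size at least $\epsilon^2N$, each of size at least $N^{1/2-\zeta/4}$ and utility at least $(1-\epsilon)\lambda$.*

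*Proof.* By Lemma 3.2 there is $\Lambda=O(L^2/N)=O(N^{(3/2-2\zeta)r})$ such that the greedy groups of utility at least $\Lambda$ have at most $N/4$ members. So at least $N/4$ vertices lie in groups that have utility below $\Lambda$ and were chosen from pools of size at least $N/2$.

Cover $[1,\Lambda]$ by $O(\epsilon^{-1}\log N)$ intervals of the form $[(1-\epsilon)x,x]$. For one interval, those of these groups with utility in it have at least $2\epsilon^2N$ members. Let $R$ be the pool of the first of them. Then $u(R)\le\lambda<\Lambda$, which gives (i).

By Lemma 3.1, the number of vertices in (ii) is $O(LN^{1/2-2\zeta+12r})\le N^{1-\zeta}$.

Put $\sigma=N^{1/2-\zeta/4}$. By (1), the members of our groups of size below $\sigma$ have $d(v)\ge\alpha\lambda\sigma^{-r}/2$. By Lemma 3.1 there are $O(L\sigma^\alpha)\le\epsilon^2N$ of them. The remaining groups give (iii). ∎

Fix such a pool. Call a partition of a subset of $R$ *stable* if its groups satisfy (N1)–(N3). By the argument opening Section 3, any stable partition of $R$ forms a Nash equilibrium together with the earlier greedy groups.

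For nonempty $S\subseteq R$ define the *deficit* $\partial(S)=1-u(S)/\lambda\ge0$. If $S\subseteq S'\subseteq R$ and $p=|S'\setminus S|/|S'|$, then
$$|\partial(S')-\partial(S)|\le p^\alpha\le\sqrt p. \tag{5}$$
Indeed, $A_S\le A_{S'}\le A_S+\lambda|S'\setminus S|^\alpha$ gives $(1-p)u(S)\le u(S')\le u(S)+\lambda p^\alpha$.

Call the vertices in (ii) *heavy*. A subset of $R$ with at least $\gamma^2N$ vertices, none heavy, satisfies (N3). By (5), adding or deleting heavy vertices changes the deficit of a set of size $\Omega(N_0)$ by $o(\epsilon)$.

Call $v\in R$ a *top* vertex if $\partial(\{v\})\le3\gamma$. Top vertices are heavy. They all have the same degree, because $3\gamma\lambda<1$.

**Lemma 6.2.** *(i) A top vertex that is alone accepts no vertex of $R$.*

*(ii) Let $T\subseteq R$ have $|T|\ge N_0$ and $\partial(T)\le2\gamma$. Then $T$ has a stable partition into top singletons and one group $T'$, with $|T'|\ge N_0/2$ and $\partial(T')\le\partial(T)+\epsilon$.*

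*Proof.* If $v$ is top and $u(\{v,x\})>d(v)$ with $x\in R$, then
$$0<\frac{A_{\{v,x\}}}{d(v)}-2^\alpha\le\frac{2^\alpha}{1-3\gamma}-2^\alpha\le7N^{-6r}.$$
Since $r$ is typical and $d(v)\le N^{2r}$, this difference is at least $cN^{-5r}$, a contradiction.

For (ii), consider all sets obtained from $T$ by deleting zero or more top vertices. They have deficit at most $\partial(T)+\epsilon<3\gamma$, so only top members can violate (N3). If a richest such set satisfies (N3), take it as $T'$. It accepts no further top vertex of $T$. Otherwise all these sets are poorer than a top singleton, and we let $T'$ consist of the non-top vertices of $T$. In both cases (i) excludes the remaining moves. ∎

**Theorem 6.3.** *If $0<\zeta<1/4$ and $r\le\zeta^2/10^4$ is typical, then $\operatorname{cov}(N)>N^{1/2+(3/4-\zeta)r}$ for all large $N$.*

*Proof.* If a greedy group covers more than $L$ vertices, we are done. Otherwise take $R$ from Lemma 6.1. It suffices to find a stable partition of $R$ with a group of size at least $N_0/2>L$. By Lemma 6.2(ii) we may assume $\partial(R)>2\gamma$.

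For $i\ge0$ put
$$\sigma_i=N^{1/2+(i-1)\zeta/4},\qquad b_i=10(i+1)\epsilon,\qquad\mu_i=\epsilon^{3i+2}N .$$
An *$i$-reservoir* is a family of disjoint subsets of $R$ of total size at least $\mu_i$, each of size at least $\sigma_i$ and deficit at most $b_i$. A $0$-reservoir exists by Lemma 6.1(iii). Fix an $i$-reservoir with $i$ as large as possible, and write $\sigma=\sigma_i$. As $\sigma\le N$, we have $i\le1+2/\zeta$. Hence $b_i=O(\epsilon)$ and $\epsilon^2\mu_i\ge N^{1-\zeta/16}$.

Top vertices share one deficit. So we can choose $b\in\{b_i+3\epsilon,\,b_i+6\epsilon\}$ such that no single vertex has deficit in $[b-\epsilon,b+\epsilon]$. Call the vertices of deficit below $b-\epsilon$ *loners*; they are top vertices. Let $R_1$ be the rest of $R$. Every subset of $R_1$ of deficit at most $b+\epsilon$ satisfies (N3).

**Case 1: $\sigma<N_0$.** Put $\ell_t=b+5t\sigma^{-\alpha}$. While $R_t$ contains a heavy vertex, we form a group $C_t\subseteq R_t$ and set $R_{t+1}=R_t\setminus C_t$. We maintain
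$$|R\setminus R_t|\le\epsilon^2\mu_i. \tag{6}$$

By (6), some reservoir set $Q$ has at most an $\epsilon^2$ fraction of its vertices outside $R_t$. Add to $Q\cap R_t$ another $\lceil\epsilon^2\sigma/2\rceil$ heavy vertices of $R_t$, or all of them if fewer remain. By (5), the result has deficit at most $b_i+2\epsilon$. Let $C_t$ be an inclusion-maximal superset of it in $R_t$ with deficit at most $\ell_t$.

At most $t^*=1+2N^{1-\zeta}/(\epsilon^2\sigma)$ groups are formed. Since $\sigma^{1+\alpha}\ge N^{1-\zeta/2-r}$, we have $5t^*\sigma^{-\alpha}\le\epsilon$. So $\partial(C_t)\le b+\epsilon\le b_{i+1}$.

By the maximality of $i$, the groups $C_t$ of size at least $\sigma_{i+1}$ have fewer than $\mu_{i+1}=\epsilon^3\mu_i$ members in total. The smaller groups and the loners have at most $t^*\sigma N^{\zeta/4}+N^{1-\zeta}=O(N^{1-\zeta/4})$ members. Thus (6) holds initially and after every step.

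Let $T$ be the final remainder. Partition $R$ into the loners as singletons, the groups $C_t$, and $T$. The set $T$ has at least $N/3$ vertices, none heavy, so (N3) holds for all groups. We check the other moves.

- By maximality, $C_t$ loses by adding any nonempty subset of $R_{t+1}$. So it neither merges with nor recruits from a later group or $T$.
- For $v\in T$ we have $\partial(C_t+v)>\ell_t$. Since $|C_t|\ge\sigma/2$, two uses of (5) give $\partial(C_t+x)>\ell_t-4\sigma^{-\alpha}>\ell_{t-1}\ge b$ for every $x\in R$. So no loner and no member of an earlier group wants to join $C_t$.
- By (5) and (6), $\partial(T+x)>\gamma>b+\epsilon$ for every $x\in R$. So nobody wants to join $T$.
- Loners accept nobody, by Lemma 6.2(i).

A merge with a loner is the same as a defection by that loner. Hence the partition is stable.

**Case 2: $\sigma\ge N_0$.** Call a subset of $R$ *admissible* if it has size at least $N_0/2$ and satisfies (N3). Lemma 6.2(ii), applied to a reservoir set, gives an admissible set of deficit at most $b_i+\epsilon$. Let $S$ be a richest admissible set and let $T_0=R\setminus S$. Since $\partial(R)>2\gamma$, (5) gives $|T_0|\ge\frac32\gamma^2N\ge N_0$.

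Suppose first that $\partial(T_0)\le2\gamma$. Partition $T_0$ by Lemma 6.2(ii) and add the group $S$. A profitable move involving $S$ would create a set that is richer than $S$ and satisfies (N3). By Lemma 6.2(i), that set contains $S$ or the large group of $T_0$. It is then admissible, contradicting the choice of $S$. So the partition is stable.

Now suppose $\partial(T_0)>2\gamma$. Delete the loners from $S$ and add all heavy vertices of $R_1$. The resulting set has deficit at most $b_i+2\epsilon$. Keep adding a vertex of $R_1$ that covers the most new vertices, as long as the deficit stays at most $b+\epsilon$. Let $C$ be the final set.

We claim that fewer than $\gamma^5N$ steps are taken. The gains in coverage are nonincreasing integers in $[0,\lambda]$. So if the claim fails, some $2k$ consecutive gains are equal, where $k=\lceil\gamma^6N\rceil$. Let $n$ be the size of the set in the middle of this run. Its coverage is the average of the coverages at the two ends, and hence is at most
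$$\frac\lambda2\big((n-k)^\alpha+(n+k)^\alpha\big)\le\lambda n^\alpha\Big(1-\frac{r\alpha}2\cdot\frac{k^2}{n^2}\Big).$$
Its deficit is therefore at least $r\alpha\gamma^{12}/2$. This exceeds $b+\epsilon=O(\gamma^{13})$, which proves the claim.

Partition $R$ into the loners as singletons, $C$, and $T=R_1\setminus C$. The set $T$ is obtained from $T_0$ by deleting at most $2\gamma^5N$ vertices. It has at least $\gamma^2N$ vertices, none heavy, so (N3) holds for all groups.

By (5), the sets $T+x$ for $x\in R$, and the set $C\cup T=R_1$, have deficit above $\gamma$. So nobody joins $T$, and $C$ does not merge with it. The stopping rule gives $\partial(C+v)>b+\epsilon$ for all $v\in T$, so $C$ accepts nobody from $T$. It follows from (5) that $\partial(C+x)>b$ for every loner $x$, so no loner joins $C$. Loners accept nobody. Hence the partition is stable. ∎

## 7 Conclusions and Open Problems

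The constant coverage guarantees of [5] do not extend to general graphs, even if the agency chooses the equilibrium. The best possible guarantee is a fraction $N^{-(1-r)/2}$ of the vertices. This holds up to constants for generalized defections and every $r$, and up to logarithms for single defections and $r\ge2/3$. For small typical $r$, single defections permit a polynomially better guarantee.

We have not determined the exponent of $\operatorname{cov}(N)$ for $r<2/3$, where our upper and lower exponents differ by less than $0.08$. In particular, we do not know how far below $2/3$ the exponent $(1+r)/2$ remains correct. Nor do we know whether the exponent is exactly $(1+r-r^2)/(2-r)$ for all small $r$.

## Appendix A: Omitted Proof from Section 5

**Proof of Lemma 5.1.** For each nonempty $I\subseteq[s]$, independently create a Poisson number of sites with *label* $I$, with mean
$$\nu_I=\frac{a\tau}{\Gamma(1-a)}\int_0^\infty(1-e^{-p})^{|I|}\,e^{-p(s-|I|)}\,p^{-1-a}\,dp .$$
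Join each site to the $B$ smallest types in its label, or to all of them if there are fewer. For $|J|=n$,
$$\sum_{I\cap J\ne\emptyset}\nu_I=\frac{a\tau}{\Gamma(1-a)}\int_0^\infty(1-e^{-np})\,p^{-1-a}\,dp=f(n). \tag{7}$$
We show that (a) and (b) hold with probability $1-o(1)$.

*Property (a).* By (7), $F(J)$ is at most a Poisson variable of mean $f(n)$, and $F(\{1\})$ is Poisson of mean $\tau$. By the Chernoff bound and (2), each inequality in (a) fails with probability at most $e^{-\delta^2f(n)/3}=e^{-\Omega(n\ln^2s)}$. There are at most $s^n$ sets of size $n$, so a union bound applies.

*Property (b).* Fix $J$ with $1\le n=|J|<s$, and put $y=\lceil\frac12\min\{n,s-n\}\rceil\le n$. Fix a set $Y$ of $y$ types outside $J$, each at most $2n$. Let $Z$ count the pairs consisting of a site whose label avoids $J$ and a type in $Y$ joined to it. Then
$$Z\le\sum_{j\in Y}\big(F(J+j)-F(J)\big).$$
Write $\phi(I)$ for the contribution to $Z$ of one site with label $I$.

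We first bound the mean. Let $j\in Y$. By (7), the labels that contain $j$ and avoid $J$ have total weight $g(n)$. We must discard those not joined to $j$. Each of them has at least $B$ elements in $J'=[j-1]\cup J$, and $|J'|\le3n$.

Classify the labels containing $j$ by $I\setminus J'$ and $k=|I\cap J'|$. The weight $\nu_I$ is constant on each class. The fraction of a class that avoids $J$ is
$$\binom{|J'|-n}{k}\Big/\binom{|J'|}{k}\le(2/3)^k .$$
All labels containing $j$ have total weight $\tau$. So the discarded weight is at most $\tau(2/3)^B\le1\le\delta g(n)/2$. Hence
$$\mathbb EZ\ge(1-\delta/2)\,y\,g(n).$$

Next we bound $V=\sum_I\nu_I\phi(I)^2$. By (7), the labels that avoid $J$ and contain two given types of $Y$ have total weight $g(n)-g(n+1)$. Since $(x+1)^{a-1}\ge\frac n{n+1}x^{a-1}$ for $x\ge n$, integration gives $g(n+1)\ge\frac n{n+1}g(n)$. Therefore
$$V\le y\,g(n)+\frac{y(y-1)}{n+1}\,g(n)\le2y\,g(n).$$

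For $\theta\ge0$,
$$\mathbb E\,e^{-\theta(Z-\mathbb EZ)}=\exp\sum_I\nu_I\big(e^{-\theta\phi(I)}-1+\theta\phi(I)\big)\le e^{\theta^2V/2}.$$
Markov's inequality with $\theta=\delta/4$, followed by (2), gives
$$\Pr\big[Z<(1-\delta)\,y\,g(n)\big]\le e^{-\delta^2yg(n)/16}=e^{-\Omega(y\ln^2s)}.$$

If (b) fails, this event occurs for some pair $(J,Y)$. For each $n$ there are at most $\binom sn s^y\le s^{3y}$ such pairs. Summing over the pairs and over $n$, the failure probability is $o(1)$. ∎
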